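\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\def\RR{\mathbb{R}}
\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\XX{\mathbb{X}}
\def\HH{\mathbb{H}}
\def\TV{\mathrm{TV}}
\def\bfm{\mathbf{m}}
\def\cD{\mathcal{D}}
\def\cE{\mathcal{E}}
\def\cG{\mathcal{G}}
\def\cI{\mathcal{I}}
\def\cL{\mathcal{L}}
\def\eps{\epsilon}

\title[Rounded double exponential Ornstein--Uhlenbeck processes]
{Three optimal rates for the mean reversion of a rounded double exponential Ornstein--Uhlenbeck process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Double exponential Ornstein--Uhlenbeck process, rounded observations, lower bound, local asymptotic normality, Diophantine approximation.}

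\begin{document}

\begin{abstract}
We determine how accurately the mean reversion $\theta$ of a double exponential Ornstein--Uhlenbeck process can be estimated from data of finite precision. The process starts at $0$ and is observed $n$ times with a fixed step $h$. Each value is rounded to the nearest multiple of $\delta_n$, where $n\delta_n\log n\to0$. The optimal local rate depends on the arithmetic of $a=e^{-\theta h}$. It is $\delta_n/n$ if some positive power of $a$ is a quotient of odd integers, $\delta_n/\sqrt n$ if $a$ is any other rational number, and $\delta_n/\sqrt{n\log n}$ for almost every $\theta$. The third rate holds at every remaining $\theta$ if $\delta_n$ decreases fast enough, depending on $\theta$, and this proviso cannot be dropped. For almost every $\theta$ we also find the exact local asymptotic minimax constant. A single estimator, which does not use the other parameters, attains the three rates and the constant.
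\end{abstract}

\maketitle

\section{Introduction}

On a probability space $(\Omega,\mathcal F,\PP)$, take a Poisson process $(N_t)$ of rate $\lambda>0$ and an independent i.i.d.\ sequence $(Y_i)$ with density
\[
f_Y(x)=p\eta e^{-\eta x}1_{\{x\ge0\}}+q\varphi e^{\varphi x}1_{\{x<0\}},
\qquad p,q,\eta,\varphi>0,\quad p+q=1.
\]
With $Z_t=\sum_{i\le N_t}Y_i$ and $\theta>0$, the double exponential Ornstein--Uhlenbeck process started at the origin solves
\begin{equation}\label{model}
dX_t=-\theta X_t\,dt+dZ_t,\qquad X_0=0.
\end{equation}
A scale factor in front of $dZ_t$ can be absorbed in $\eta$ and $\varphi$. A variable $\XX_o$ with the invariant law satisfies
\begin{equation}\label{second}
\EE\XX_o^2=\frac\lambda\theta\Big(\frac p{\eta^2}+\frac q{\varphi^2}\Big)
+\frac{\lambda^2}{\theta^2}\Big(\frac p\eta-\frac q\varphi\Big)^2.
\end{equation}

Hu and Sharma \cite{HS} estimate the parameters of this process from $X_h,\dots,X_{nh}$, with $h$ fixed, by matching ergodic averages of moments. Their estimator of $\theta$ has an error of order $n^{-1/2}$. We ask how far this can be improved.

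For exact data the question is degenerate. Whenever no jump falls between two observations, their ratio is exactly $a=e^{-\theta h}$, so $\theta$ is eventually known without error. This effect goes back to Gaver and Lewis \cite{GL}; see \cite{BDY} for ratio estimators with nonnegative L\'evy noise. What limits the accuracy is therefore the precision of the records. We suppose that the data are
\[
R_j=[X_{jh}/\delta],\qquad j=1,\dots,n,
\]
where $[x]$ is the nearest integer to $x$, with ties rounded away from zero. Throughout the paper $\delta=\delta_n>0$ satisfies
\begin{equation}\label{fine}
n\delta_n\log n\to0.
\end{equation}
Such rounding changes empirical moments by $O_\PP(\delta)$, so it is invisible in the limit law of the estimator of $\theta$ in \cite{HS}. Coarser rounding is not treated here.

Write $P^n_\theta$ for the law of $(R_1,\dots,R_n)$, the other parameters being fixed. We call $r_n$ the \emph{optimal rate at $\theta$} if, for all sequences $\eps_n\to0$,
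\begin{equation}\label{rate}
\|P^n_{\theta+\eps_n}-P^n_\theta\|_\TV\to
\begin{cases}0&\text{if }\eps_n/r_n\to0,\\ 1&\text{if }|\eps_n|/r_n\to\infty.\end{cases}
\end{equation}
The values of $\theta$ fall into three types, to which we attach the following rates.
\begin{equation}\label{types}
\begin{array}{lll}
\text{I:}& a^k\text{ is a quotient of odd integers for some }k\ge1,& r_n=\delta/n,\\
\text{II:}& a\text{ is rational and $\theta$ is not of type I},& r_n=\delta/\sqrt n,\\
\text{III:}& \text{all other values},& r_n=\delta/\sqrt{n\log n}.
\end{array}
\end{equation}
We prove that $r_n$ is the optimal rate at every $\theta$ of type I or II and at almost every $\theta$ of type III. For example, $\theta h=\log3$ can be located $\sqrt n$ times more accurately than $\theta h=\log2$. At an arbitrary $\theta$ of type III the result holds if $\delta_n$ decreases fast enough, depending on $\theta$, $\lambda$ and $h$. We show that some such condition is necessary. For almost every $\theta$ the best limit variance at rate $\delta/\sqrt{n\log n}$, in the local minimax sense, is $1/I(\theta)$, where
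\begin{equation}\label{info}
I(\theta)=h^2\,\EE\XX_o^2\;\frac{z(1+z)}{(1-z)^3},\qquad z=e^{-(\lambda+\theta)h}.
\end{equation}
The lower bounds hold even if $\lambda,p,\eta,\varphi$ are known. They are all attained by one estimator, which uses only the data, $h$ and $\delta$.

The reason for the three rates is geometric. Between jumps we see the rounded values of $\xi,a\xi,a^2\xi,\dots$. They locate $\xi$ in the partition of the line by the grids $a^{-i}(\mathbb Z+\frac12)$, and short intervals of this partition are very sensitive to $\theta$. Two of the grids share points in type I. Any two stay apart in type II. In type III the first two come arbitrarily close, but no two meet.

Rounded diffusions at high frequency are studied in \cite{DJ,Ros}, and R\'asonyi \cite{Ras} proves consistency of maximum likelihood for a rounded Gaussian autoregression. In those models the noise is always present, so there are no deterministic stretches. Diophantine properties are known to govern the approximation of a line on a grid \cite{HR} and boxcar deconvolution \cite{JR}. Our factor $\sqrt{\log n}$ has the same origin as in Woodroofe's theorem \cite{Woo} on densities that vanish linearly at an endpoint. We know of no earlier lower bound or optimal estimator for $\theta$ from rounded observations of \eqref{model}.

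Section 2 reduces the data to an experiment with an explicit likelihood. Section 3 constructs the estimator. Section 4 proves the lower bounds and the three rates, and Section 5 gives the limit law and the exact minimax bound. The computation of \eqref{info} is carried out in Section 6.

\section{Preliminaries}

Put $s=\theta h$, $a=e^{-s}$ and $b=e^{-\lambda h}$. In the proofs we use $s$ as the parameter and take $n$ large. Positive constants $c,C$ may depend on the parameters, but not on $n$ or $\delta$. In Sections 2 and 3, constants and $o(1)$ terms are uniform for $s$ in compact subsets of $(0,\infty)$. For discrete laws we write $H^2(\pi,\pi')=\sum(\sqrt\pi-\sqrt{\pi'})^2$. Recall that $\|\pi-\pi'\|_\TV^2\le H^2\le\|\pi-\pi'\|_1$ and that $H^2$ is subadditive over products.

\subsection{Runs between jumps}
We have $X_{jh}=aX_{(j-1)h}+\zeta_j$ with i.i.d.\ variables $\zeta_j$. Call $j$ a \emph{jump step} if $N_{jh}>N_{(j-1)h}$. At other steps $\zeta_j=0$. Let $j_1<j_2<\cdots$ be the jump steps, and let $\nu$ be their number up to $n$, so that $\nu/n\to1-b$. The $r$th \emph{run} has length $L_r=j_{r+1}-j_r$ and initial value $V_r=X_{j_rh}$. All the variables $j_1,L_r,\zeta_{j_r}$ are independent, $\PP(L_r=l)=(1-b)b^{l-1}$, and
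\begin{equation}\label{chain}
V_1=\zeta_{j_1},\qquad V_{r+1}=a^{L_r}V_r+\zeta_{j_{r+1}}.
\end{equation}
Let $M_r=[V_r/\delta]$ and $\cG_r=\sigma(L_i,V_i:i\le r)$.

\begin{lemma}\label{basic}
The variables $\zeta_{j_r}$ have a density $w_s$ of bounded variation, which is bounded away from zero on compact sets and satisfies $\|w_s-w_{s'}\|_1\le C|s-s'|$. The density of every $V_r$ is at most $Ce^{-c|x|}$, so that
\begin{equation}\label{mass}
\PP(|M_r|=m)\le C\delta e^{-c\delta m}.
\end{equation}
For each fixed $s$, almost surely,
\begin{equation}\label{erg}
\frac1N\sum_{r\le N}V_r^2\to\frac{1-a^2b}{1-b}\,\EE\XX_o^2 .
\end{equation}
\end{lemma}

\begin{proof}
The law of $\zeta_{j_r}$ is that of $\sum_{i\le N_h}e^{-sU_i}Y_i$ given $N_h\ge1$, with independent uniform variables $U_i$ on $[0,1]$. The first summand has density $\int_0^1e^{su}f_Y(e^{su}x)du$. This function has bounded variation, is locally bounded away from zero, and is at most $Ce^{-c|x|}$. The sum of the other terms is independent of the first and has an exponential moment, so $w_s$ inherits the three properties. The Lipschitz bound follows by applying $\int|e^tf_Y(e^tx)-f_Y(x)|dx\le2|t|$ to each summand.

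Since $|V_r|\le\sum_{i\le r}a^{r-i}|\zeta_{j_i}|$, Jensen's inequality gives $\sup_r\EE e^{c|V_r|}<\infty$. With \eqref{chain} this gives the bound on the density of $V_r$.

The recursion \eqref{chain} has a stationary solution $\bar V_r$, which is a function of a two-sided i.i.d.\ sequence and hence ergodic. As $|V_r-\bar V_r|\le a^{r-1}|V_1-\bar V_1|$, the limit in \eqref{erg} is $\EE\bar V_1^2$. Now split $\XX_o\overset d=\sum_{j\ge0}a^j\zeta_{j+1}$ at its first nonzero term. This gives $\XX_o\overset d=a^G\bar V_1$, where $G$ is independent of $\bar V_1$ and $\PP(G=i)=(1-b)b^i$ for $i\ge0$. Taking second moments proves \eqref{erg}.
\end{proof}

\subsection{The likelihood of one run}
The \emph{pattern} of the $r$th run is
\[
W_r=(|R_{j_r}|,\dots,|R_{j_{r+1}-1}|)=\big([a^i|V_r|/\delta]\big)_{0\le i<L_r}.
\]
For $m\ge1$, call $[m-\frac12,m+\frac12)$ the \emph{cell} $m$, and put
\[
\ell_m=\log\frac{m+1/2}{m-1/2}\ge\frac1m .
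\]
Let $\xi$ have density $1/(\xi\ell_m)$ on this cell. This density lies between $\frac12$ and $2$. Denote by $\pi^s_{l,m}$ the law of $([a^i\xi])_{0\le i<l}$. Since $\log\xi$ is uniform, a vector $\bfm=(m_0,\dots,m_{l-1})$ with $m_0=m$ has probability $\Lambda_\bfm(s)/\ell_m$, where
\begin{equation}\label{Lambda}
\Lambda_\bfm(s)=\Big(\min_{i<l}\big\{\log(m_i+\tfrac12)+is\big\}
-\max_{i<l,\ m_i\ge1}\big\{\log(m_i-\tfrac12)+is\big\}\Big)_+ .
\end{equation}
This is the positive part of a concave function of $s$, so it is log-concave. For $m=0$ we let $\pi^s_{l,0}$ be the point mass at the zero vector, and we put $\Lambda_\bfm=1$ whenever $m_0=0$.

Let $\HH=\{\frac12,\frac32,\dots\}$. The letter $y$ always denotes an element of $\HH$. The points $a^{-i}y$ are the \emph{cuts of order $i$}. The cuts of orders less than $l$ divide each cell into at most $l$ \emph{pieces}, because two cuts of the same order $i\ge1$ are more than one unit apart. The pieces correspond to the patterns of positive probability, and $\Lambda_\bfm(s)$ is the logarithmic length of the piece. Let $d_{l,m}$ be the minimum of $1$ and of all distances between two cuts in $[m-1,m+1]$ of different orders less than $l$.

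\begin{lemma}\label{one}
Let $m\ge1$, $\eps\neq0$, $s+\eps>0$, $t=|\eps|m$ and $d=d_{l,m}$. Then
\begin{equation}\label{onerun}
\|\pi^{s+\eps}_{l,m}-\pi^s_{l,m}\|_1\le2l^2t,\qquad
H^2(\pi^{s+\eps}_{l,m},\pi^s_{l,m})\le\frac{22\,l^3t^2}{d+t}.
\end{equation}
If $d>0$, put $g(\bfm)=(i^+-i^-)/\Lambda_\bfm(s)$, where $i^-$ and $i^+$ are the orders of the left and right ends of the piece of $\bfm$. Under $\pi^s_{l,m}$,
\begin{equation}\label{score}
\EE g=0,\qquad |g|\le\frac{3lm}{2d},\qquad \cI(l,m):=\EE g^2\le\frac{3l^3m^2}{2d}.
\end{equation}
If $d>10lt$, then $\pi^{s+\eps}_{l,m}=(1+\eps g)\pi^s_{l,m}$.
\end{lemma}

\begin{proof}
Each $\Lambda_\bfm$ is $l$-Lipschitz, and at most $2l$ patterns are charged by one of the two laws. This gives the first bound in \eqref{onerun}. The sum of $i^+-i^-$ over the pieces telescopes to zero, and each piece has $\Lambda_\bfm(s)\ge d/(m+\frac12)$. This gives \eqref{score}.

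Replacing $s$ by $s+\eps$ multiplies the cuts of order $i$ by $e^{i\eps}$. If $d>10lt$, the cuts in $[m-1,m+1]$ move by less than $d/4$, and the other cuts do not reach the cell. The pieces therefore persist, and $\Lambda_\bfm(s+\eps)=\Lambda_\bfm(s)+(i^+-i^-)\eps$. This is the last assertion, and it implies $H^2\le\eps^2\cI(l,m)\le2l^3t^2/(d+t)$. If $d\le10lt$, then $H^2\le2l^2t\le22l^3t^2/(d+t)$.
\end{proof}

\subsection{An approximating experiment}
Let $\cD=(j_1,(L_r,M_r)_{r\le n})$. The number $\nu$ is a function of $\cD$. The data are a function of $(\cD,W_1,\dots,W_\nu)$, and this function does not involve $s$.

Fix a base point $s$. For $|s'-s|\le\delta$, define a law $Q_{s'}$ of $(\cD,W_1,\dots,W_n)$ as follows. The variable $\cD$ has the law that it has in \eqref{model} with parameter $s$. Given $\cD$, the $W_r$ are independent with laws $\pi_r^{s'}:=\pi^{s'}_{L_r,|M_r|}$.

\begin{proposition}\label{reduce}
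Uniformly in $|s'-s|\le\delta$, the total variation distance between $Q_{s'}$ and the true law of $(\cD,W_1,\dots,W_n)$ under $s'$ tends to zero.
\end{proposition}

\begin{proof}
The law of the jump steps does not depend on $s'$. Given these steps, $(V_1,\dots,V_n)$ has density
\[
F_{s'}(v)=w_{s'}(v_1)\prod_{r=2}^nw_{s'}(v_r-e^{-s'L_{r-1}}v_{r-1}).
\]
We change this density three times, while still computing the patterns with the parameter $s'$. Bounded variation gives $\|w_s(\cdot+u)-w_s\|_1\le C|u|$.

First replace $F_{s'}$ by $F_s$, one factor at a time. By Lemma \ref{basic}, the expected $L^1$ error is at most $C\delta\sum_{r\le n}(1+\EE L_r|V_r|)\le Cn\delta$.

Next let $A_r$ be the operator that averages over the rounding intervals in the $r$th coordinate. Only two factors of $F_s$ contain $v_r$, so shifting $v_r$ by $u$ changes $F_s$ by at most $C|u|$ in $L^1$. Hence $\|A_rF_s-F_s\|_1\le C\delta$. The $A_r$ are contractions, so $\|A_1\cdots A_nF_s-F_s\|_1\le Cn\delta$. Under the averaged density the law of $\cD$ is unchanged. Given $\cD$, the $V_r/\delta$ are independent and uniform on their rounding intervals.

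Finally, when $|M_r|=m\ge1$, replace the uniform density of $|V_r|/\delta$ by $1/(\xi\ell_m)$. This costs at most $2/m$ in $L^1$. By \eqref{mass}, the total expected cost is at most $Cn\delta\log(1/\delta)$. We have now reached $Q_{s'}$, and \eqref{fine} implies $n\delta\log(1/\delta)\to0$.
\end{proof}

\section{Estimation of the parameter $\theta$}

We first find the jump steps. Put $R_0=0$, and let $\tilde a$ be the smallest maximizer over $\alpha\in[0,1]$ of
\begin{equation}\label{count}
\#\{j\le n:\ |R_{j-1}|\ge1/\delta,\ |R_j-\alpha R_{j-1}|\le1\}.
\end{equation}
We \emph{mark} step $j$ if $|R_j-\tilde aR_{j-1}|>1+2\delta|R_{j-1}|$.

\begin{lemma}\label{detect}
With probability $1-o(1)$, the marked steps are exactly the jump steps up to $n$.
\end{lemma}

\begin{proof}
Note that $|R_j-aR_{j-1}-\zeta_j/\delta|\le1$ and $\sup_j\EE|X_{jh}|\le C$. Given the path up to step $j-2$, there is probability at least $c$ that $|X_{(j-1)h}|\ge2$ and $j$ is not a jump step. So, for some $c_1>0$, the count \eqref{count} at $\alpha=a$ exceeds $c_1n$ with probability $1-o(1)$.

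If jump steps $j<j'$ are counted for a common $\alpha$, then
\[
|R_{j'}-(R_j/R_{j-1})R_{j'-1}|\le1+\delta|R_{j'-1}|.
\]
Given the past, this confines $\zeta_{j'}$ to an interval of length $C\delta(1+|X_{(j'-1)h}|)$. Since $w_s$ is bounded, the expected number of such pairs is at most $Cn^2\delta$. Thus, with probability $1-o(1)$, no $\alpha$ counts as many as $c_1n$ jump steps. Then $\tilde a$ counts a step without a jump, which forces $|\tilde a-a|\le2\delta$.

On this event, steps without jumps are not marked. An unmarked jump step has $|\zeta_j|\le\delta(2+4\delta|R_{j-1}|)$. The expected number of jump steps with this property is at most $Cn\delta\to0$.
\end{proof}

Consider the likelihood of the complete runs,
\begin{equation}\label{lik}
\cL_n(s')=\prod_{r<\nu}\Lambda_{W_r}(s'),
\end{equation}
and let $s_n^*$ be its smallest maximizer on $[0,n]$. \emph{The estimator $\hat\theta_n$ is $s_n^*/h$, computed with the marked steps in place of the jump steps.} By Lemma \ref{detect} and Proposition \ref{reduce}, it suffices to study $s_n^*$ under the laws $Q_{s'}$.

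Define the random pseudometric $D_n$ by
\[
D_n(s',s'')^2=\sum_{r<\nu}H^2(\pi_r^{s'},\pi_r^{s''}).
\]
Markov's inequality for the square root of the likelihood ratio gives
\begin{equation}\label{test}
Q_{s'}\big(\cL_n(s'')\ge\cL_n(s')\mid\cD\big)\le e^{-D_n(s',s'')^2/2}.
\end{equation}
Since $\cL_n$ is log-concave, $\cL_n(s'')\ge\cL_n(s')$ whenever $s''$ lies between $s'$ and $s_n^*$. Therefore, for $0<\eps<s'$,
\begin{equation}\label{tail}
Q_{s'}\big(|s_n^*-s'|\ge\eps\mid\cD\big)\le\sum_\pm e^{-D_n(s',s'\pm\eps)^2/2}.
\end{equation}

The size of $D_n$ is governed by the distances
\[
\Delta_k(y)=\operatorname{dist}\big(a^{-k}y,\ \mathbb Z+\tfrac12\big),\qquad k\ge1,\ y\in\HH .
\]
Put
\[
\Phi_k(\tau)=n\tau^2\delta\sum_{y:\ 5/4<\delta a^{-k}y\le7/4}\frac1{\Delta_k(y)+\tau}.
\]

\begin{lemma}\label{lower}
Fix $k\ge1$. There is $c>0$ such that, uniformly over $\eps$ with $0<\tau:=|\eps|/\delta\le n^{-1/4}$,
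\[
Q_s\big(D_n(s,s+\eps)^2\le c\,\Phi_k(\tau)\big)\le e^{-c\Phi_k(\tau)}+o(1).
\]
\end{lemma}

\begin{proof}
Take a cut $\xi=a^{-k}y$ occurring in $\Phi_k$. Under $s+\eps$ it moves to $\xi'=e^{k\eps}\xi$, and $c\tau\le|\xi'-\xi|\le C\tau$. Choose a cell $m$ containing at least half of the segment between $\xi$ and $\xi'$. Then $1\le\delta m\le2$, and each $m$ is chosen for at most two values of $y$.

The probabilities of the event $\{m_k<y\}$ under $\pi^s_{k+1,m}$ and $\pi^{s+\eps}_{k+1,m}$ differ by an amount between $c\tau$ and $C\tau$. Under the first law, this event or its complement has probability at most $2\Delta_k(y)$. Using $(\sqrt\alpha-\sqrt\beta)^2\ge(\alpha-\beta)^2/(4\max(\alpha,\beta))$, we get $H^2\ge c\tau^2/(\Delta_k(y)+\tau)$ for this cell. Summing over $y$ gives
\begin{equation}\label{cells}
n\delta\sum_{1\le\delta m\le2}H^2(\pi^s_{k+1,m},\pi^{s+\eps}_{k+1,m})\ge c\,\Phi_k(\tau).
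\end{equation}

Let $\phi_r=H^2(\pi^s_r,\pi_r^{s+\eps})\in[0,2]$ and $n'=\lfloor(1-b)n/2\rfloor$. The $\phi_r$ depend only on $\cD$, so we may compute in the model \eqref{model} with parameter $s$. We have $\sum_{r\le n'}|V_r|\le(1-a)^{-1}\sum_{r\le n'}|\zeta_{j_r}|$. By Chebyshev's inequality there is a constant $K$ such that, with probability $1-o(1)$, both $\nu>n'$ and $|V_{r-1}|\le K$ for at least half of the indices $2\le r\le n'$. For each such index, \eqref{cells} and the lower bound on $w_s$ give $\EE[\phi_r\mid\cG_{r-1}]\ge c\Phi_k(\tau)/n$. Hence, with probability $1-o(1)$,
\[
\sum_{r\le n'}\EE[\phi_r\mid\cG_{r-1}]\ge c_1\Phi_k(\tau).
\]
Since $e^{-x}\le1-x/3$ on $[0,2]$, the variable $\exp\sum_{r\le n'}(\frac13\EE[\phi_r\mid\cG_{r-1}]-\phi_r)$ has mean at most one. Markov's inequality proves the lemma with $c=c_1/6$.
\end{proof}

This already gives a rate that requires no arithmetic assumption.

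\begin{theorem}\label{uniform}
Assume \eqref{fine}. For every compact set $\Theta\subset(0,\infty)$,
\[
\lim_{K\to\infty}\limsup_{n\to\infty}\sup_{\theta\in\Theta}
P^n_\theta\big(|\hat\theta_n-\theta|\ge K\delta/\sqrt n\big)=0.
\]
\end{theorem}

\begin{proof}
Since $\Delta_1\le\frac12$, we have $\Phi_1(\tau)\ge cn\tau^2$ for $\tau\le1$. Apply Lemma \ref{lower} and \eqref{tail} with $s'=s$ and $\tau=Kh/\sqrt n$.
\end{proof}

\section{Lower bounds and the three optimal rates}

From now on $s$ is fixed. Write $x_r=\delta|M_r|$ and $d_r=d_{L_r,|M_r|}$. For a nonincreasing function $G:[0,\infty)\to[0,\infty)$, put
\[
\cE[G]=\sup_r\EE\big[L_r^4(1+x_r)^4G(d_r);\ M_r\ne0\big].
\]
We shall use the elementary inequality
\begin{equation}\label{elem}
\frac{x^2}{d+\tau x}\le\frac{x(1+x)}{d+\tau},\qquad x,\tau>0,\ d\ge0.
\end{equation}
Together with \eqref{onerun} it gives, for $\tau=|\eps|/\delta\le1$,
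\begin{equation}\label{upperH}
\EE H^2(\pi_r^s,\pi_r^{s+\eps})\le C\min\big\{\tau,\ \tau^2\cE[(\cdot+\tau)^{-1}]\big\}.
\end{equation}

\begin{lemma}\label{pairs}
With a constant that does not depend on $G$,
\[
\cE[G]\le CG(1)+C\sum_{k\ge1}b^{k/2}\sup_{N\ge1/\delta}\frac1N\sum_{y\le N}G(\Delta_k(y)).
\]
\end{lemma}

\begin{proof}
The distance from the cut $a^{-i-k}y$ to the cuts of order $i$ is $a^{-i}\Delta_k(y)\ge\Delta_k(y)$. Thus
\[
G(d_{l,m})\le G(1)+\sum_{k=1}^{l-1}\ \sum_{i=0}^{l-1-k}\ \sum_{y:\ |a^{-i-k}y-m|\le1}G(\Delta_k(y)).
\]
A given triple $(k,i,y)$ occurs for at most three values of $m$, each at least $y-1$. By \eqref{mass}, the sum of $(1+\delta m)^4\PP(|M_r|=m)$ over these values is at most $C\delta e^{-c\delta y}$. Also, $L_r$ is independent of $M_r$, and $\sum_{l>k}l^5b^l\le Cb^{k/2}$. Hence
\[
\cE[G]\le CG(1)+C\sum_kb^{k/2}\,\delta\sum_ye^{-c\delta y}G(\Delta_k(y)).
\]
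Split the last sum into blocks of length $1/\delta$ to conclude.
\end{proof}

Below, $\|x\|$ is the distance from $x$ to $\mathbb Z$. Suppose that $a^k=A/B$ in lowest terms and that $AB$ is even. Then
\begin{equation}\label{odd}
a^{-k}y-\frac12=\frac{2yB-A}{2A}.
\end{equation}
As $y$ runs through $A$ consecutive elements of $\HH$, the numerator runs through the odd residues modulo $2A$. In particular, $\Delta_k$ has period $A$ and is at least $1/(2A)$.

\subsection{Type II}
For long runs the period can exceed $1/\delta$, so periodicity alone is not enough. We use Ridout's theorem \cite{Rid} in the following special case (see also \cite[Appendix E]{Bug}). If $S_1,S_2$ are disjoint finite sets of primes and $\kappa>0$, there is $c>0$ such that all coprime positive integers $u_1\ne u_2$ with $u_1\le2u_2$ satisfy
\begin{equation}\label{ridout}
\Big|\frac{u_1}{u_2}-1\Big|\prod_{\wp\in S_1}|u_1|_\wp\prod_{\wp\in S_2}|u_2|_\wp\ge c\,u_2^{-2-\kappa}.
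\end{equation}
Here $|\cdot|_\wp$ is the $\wp$-adic absolute value. The application of this theorem to powers of a rational number is due to Mahler \cite{Mah}. Bounds of the form \eqref{sep} below are known; see \cite{CZ}.

\begin{lemma}\label{typeII}
If $\theta$ is of type II, then $\cE[(\cdot+\tau)^{-1}]\le C$ for all $\tau>0$.
\end{lemma}

\begin{proof}
Write $a=A/B$ in lowest terms, so that $AB$ is even. Let $1\le v<A^k$ be an integer, and let $v'=[va^{-k}]$. The integers $vB^k$ and $v'A^k$ are different, and their ratio lies in $[\frac12,2]$. Let $f$ be their greatest common divisor. Apply \eqref{ridout} to $u_1=vB^k/f$ and $u_2=v'A^k/f$, where $S_1$ and $S_2$ are the sets of prime factors of $B$ and of $A$. The two products together are at most $f(AB)^{-k}$, and $|u_1/u_2-1|=\|va^{-k}\|/v'$. Hence $\|va^{-k}\|\ge cB^k(v'A^k)^{-1-\kappa}$. Since $v'A^k\le2vB^k\le2(AB)^k$,
\begin{equation}\label{sep}
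\|va^{-k}\|\ge c\,(AB)^{-\kappa k}/v,\qquad 1\le v<A^k.
\end{equation}

Let $1\le N\le A^k$. By \eqref{sep}, the points $a^{-k}y$ with $y\le N$ are separated modulo one by $c(AB)^{-\kappa k}/N$. They are separated from $\frac12$ by an amount of the same form. Indeed, if $2y<A^k$, use $2\Delta_k(y)\ge\|2ya^{-k}\|$ and \eqref{sep}. Otherwise \eqref{odd} gives $\Delta_k(y)\ge1/(2A^k)\ge1/(4N)$. Summing a harmonic series, we obtain
\[
\frac1N\sum_{y\le N}\frac1{\Delta_k(y)}\le C(AB)^{\kappa k}\log(2N)\le Ck(AB)^{\kappa k}.
\]
Since $\Delta_k$ has period $A^k$, the final bound extends to all $N\ge1$. Choose $\kappa$ with $(AB)^\kappa\sqrt b<1$ and apply Lemma \ref{pairs}.
\end{proof}

\subsection{Type III}
For $0\le\rho\le\frac12$, let $F_k(\rho)$ be the natural density in $\HH$ of $\{y:\Delta_k(y)\le\rho\}$. If $a^k$ is irrational, then $F_k(\rho)=2\rho$ by Weyl's theorem. If $a^k$ is rational and $\theta$ is of type III, then \eqref{odd} gives $F_k(\rho)\le4\rho$, because $[-x,x]$ contains at most $2x$ odd integers. For $\delta\le1$ define
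\begin{gather*}
\omega_k(\delta)=\sup_{N>0,\ 0\le\rho\le1/2}
\frac{\big|\#\{y\le N:\Delta_k(y)\le\rho\}-NF_k(\rho)\big|}{N+1/\delta},\\
\omega(\delta)=\sum_{k\ge1}b^{k/2}\omega_k(\delta).
\end{gather*}
We have $\omega_k\le1$. By equidistribution or periodicity, $\omega_k(\delta)$ decreases to $0$ as $\delta\downarrow0$, and so does $\omega(\delta)$. Consequently, for every $\theta$ of type III there are numbers $\delta_n^*>0$, depending on $\theta,\lambda,h$, such that $\delta_n\le\delta_n^*$ implies
\begin{equation}\label{equi}
\sqrt n\,\omega(\delta_n)\to0 .
\end{equation}

For $N\ge1/\delta$ and all $\rho\ge0$ we have $\#\{y\le N:\Delta_k(y)\le\rho\}\le N(4\min(\rho,1)+2\omega_k(\delta))$. Integrate this against $(\rho+\tau)^{-2}d\rho$ and against $2(\rho+\tau)^{-3}d\rho$, and apply Lemma \ref{pairs}. For $\theta$ of type III and $0<\tau\le1$, the result is
\begin{equation}\label{typeIII}
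\begin{split}
\cE[(\cdot+\tau)^{-1}]&\le C\big(\log(2+1/\tau)+\omega(\delta)/\tau\big),\\
\cE[(\cdot+\tau)^{-2}]&\le C\big(1/\tau+\omega(\delta)/\tau^2\big).
\end{split}
\end{equation}

Call $\theta$ \emph{generic} if it satisfies the following two conditions, in which $v$ is a positive integer.
\begin{itemize}
\item[(G1)] For some $c>0$, $\|va^{-k}\|\ge ck^{-2}v^{-9/8}$ for all $k,v\ge1$.
\item[(G2)] For all distinct nonzero integers $k,k'$, $v\max(\|va^k\|,\|va^{k'}\|)\to\infty$ as $v\to\infty$.
\end{itemize}

\begin{lemma}\label{generic}
Almost every $\theta>0$ is generic. A generic $\theta$ is of type III and satisfies
\begin{equation}\label{disc}
\big|\#\{y\le N:\Delta_k(y)\le\rho\}-2\rho N\big|\le Ck^2(1+N)^{1/4}
\end{equation}
for all $k\ge1$, $N>0$ and $0\le\rho\le\frac12$. In particular, for generic $\theta$, \eqref{equi} follows from \eqref{fine}.
\end{lemma}

\begin{proof}
On $[1,\beta_1]$, the function $\beta\mapsto v\beta^k$ is convex with derivative at least one. Splitting its range into unit intervals shows that $\{\beta:\|v\beta^k\|\le\rho\}$ has measure at most $2\rho\beta_1$. The Borel--Cantelli lemma then gives (G1) almost everywhere.

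By Schmidt's theorem \cite{Sch}, almost every point $(\alpha,\beta)$ of a smooth plane curve with nonvanishing curvature satisfies $\max(\|v\alpha\|,\|v\beta\|)\ge v^{-2/3}$ for all large $v$. This is also a case of \cite[Theorem A]{KM}. Applied to the curves $a\mapsto(a^k,a^{k'})$, it gives (G2) almost everywhere.

Under (G1), all positive powers of $a$ are irrational. Moreover, the points $va^{-k}$ with $0\le v\le2^{i+1}$ are separated modulo one by $ck^{-2}2^{-9i/8}$. Therefore
\[
\sum_{2^i\le v<2^{i+1}}\frac1{v\|va^{-k}\|}\le Ck^2(i+1)2^{i/8}.
\]
By the Erd\H os--Tur\'an inequality \cite[Chapter 2, Theorem 2.5]{KN}, the left side of \eqref{disc} is at most $C+C\sum_{v\le N+1}(v\|va^{-k}\|)^{-1}$. This proves \eqref{disc}. It follows that $\omega(\delta)\le C\delta^{3/4}$, which gives \eqref{equi}.
\end{proof}

\subsection{The optimal rates}
We can now match the upper and lower bounds.

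\begin{theorem}\label{main}
Assume \eqref{fine}. Fix $\theta>0$ and let $r_n$ be given by \eqref{types}. If $\theta$ is of type III, assume also \eqref{equi}, which is automatic for almost every $\theta$. Then the following hold.
\begin{itemize}
\item[(i)] The sequence $r_n$ is the optimal rate at $\theta$ in the sense of \eqref{rate}.
\item[(ii)] For each $\gamma>0$ there is $c>0$ such that all estimators $T_n$ based on $R_1,\dots,R_n$ satisfy
\[
\liminf_{n\to\infty}\max_{\theta'\in\{\theta,\,\theta+2cr_n\}}
P^n_{\theta'}\big(|T_n-\theta'|\ge cr_n\big)\ge\tfrac12-\gamma .
\]
\item[(iii)] If $\theta_n=\theta+O(r_n)$, then $(\hat\theta_n-\theta_n)/r_n$ is tight under $P^n_{\theta_n}$.
\end{itemize}
\end{theorem}

\begin{proof}
Consider shifts $\eps=ur_n$ of $s$ with $\tau=|u|r_n/\delta\le n^{-1/4}$. We first note that
\begin{equation}\label{up}
\sum_{r\le n}\EE H^2(\pi_r^s,\pi_r^{s+ur_n})\le C(|u|+u^2).
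\end{equation}
In type I this is the first bound in \eqref{upperH}. In type II it follows from the second bound and Lemma \ref{typeII}. In type III, \eqref{typeIII} bounds the sum by $Cn\tau^2\log(2+1/\tau)+Cn\tau\omega(\delta)$. Insert $\tau=|u|/\sqrt{n\log n}$, and use \eqref{equi} and $u^2\log(1+1/|u|)\le|u|$.

Next, for $|u|\ge1$ and a suitable fixed $k$, we have $\Phi_k(\tau)\ge c|u|$. In type I, let $a^k=A/B$ with $A,B$ odd. Then $\Delta_k(y)=0$ whenever $A$ divides $2y$, so $\Phi_k(\tau)\ge cn\tau=c|u|$. In type II, $\Phi_1(\tau)\ge cn\tau^2=cu^2$. In type III, $a$ is irrational. For $\rho\le\frac12$, at least $(c\rho-C\omega(\delta))/\delta$ of the values $y$ in $\Phi_1$ therefore have $\Delta_1(y)\le\rho$. Integrating against $(\rho+\tau)^{-2}d\rho$ gives
\[
\Phi_1(\tau)\ge cn\tau^2\log(1/\tau)-Cn\tau\omega(\delta)\ge c'u^2-o(1)|u|.
\]
In all three cases Lemma \ref{lower} yields, uniformly for $|u|\ge1$ and $\tau\le n^{-1/4}$,
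\begin{equation}\label{down}
Q_s\big(D_n(s,s+ur_n)^2\le c|u|\big)\le e^{-c|u|}+o(1).
\end{equation}

By \eqref{up} and Proposition \ref{reduce},
\[
\|P^n_{\theta+ur_n/h}-P^n_\theta\|_\TV\le C(|u|+u^2)^{1/2}+o(1).
\]
This proves the first half of \eqref{rate}. It also proves (ii), because the sum of the two probabilities there is at least one minus the total variation distance.

For the second half of \eqref{rate}, let $|\eps_n|/r_n\to\infty$. Along the indices with $h|\eps_n|\le\delta n^{-1/4}$, compare $\cL_n(s+h\eps_n)$ with $\cL_n(s)$, both computed from the marked steps. By \eqref{test}, \eqref{down}, Lemma \ref{detect} and Proposition \ref{reduce}, both error probabilities of this test tend to zero. Along the other indices, Theorem \ref{uniform} shows that $\hat\theta_n$ separates the two laws.

For (iii), write $h\theta_n=s_n=s+u_nr_n$ with $u_n$ bounded. The triangle inequality gives
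\[
D_n(s_n,s_n\pm Kr_n)\ge D_n\big(s,s+(u_n\pm K)r_n\big)-D_n(s,s_n).
\]
These quantities have the same law under $Q_{s_n}$ as under $Q_s$. The last one is bounded in $L^2$ by \eqref{up}. By \eqref{down}, the left side therefore tends to infinity in probability when $n\to\infty$ and then $K\to\infty$. Now apply \eqref{tail} with $s'=s_n$.
\end{proof}

The points of type II are dense, so Theorems \ref{uniform} and \ref{main}(ii) give the following.

\begin{corollary}
Under \eqref{fine}, the minimax rate in probability for $\theta$ over any nondegenerate compact interval in $(0,\infty)$ is $\delta_n/\sqrt n$.
\end{corollary}

The additional condition in type III cannot be removed, however small $\delta_n$ is.

\begin{proposition}
For every sequence $\delta_n$ satisfying \eqref{fine}, there is a residual set of points $\theta$ of type III at which
\[
\liminf_{n\to\infty}\|P^n_{\theta+\eps_n}-P^n_\theta\|_\TV=0,\qquad
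\limsup_{n\to\infty}\|P^n_{\theta+\eps_n'}-P^n_\theta\|_\TV=1,
\]
where $\eps_n=\delta_n/(\sqrt n\log\log n)$ and $\eps_n'=\delta_n(\log\log n)/n$. At these points both halves of \eqref{rate} fail for $r_n=\delta_n/\sqrt{n\log n}$.
\end{proposition}

\begin{proof}
Fix $n$ and construct $X$ from the same $Z$ for all $\theta$. Each $X_{jh}$ is continuous in $\theta$ and has no atom other than $0$. Hence $\theta\mapsto P^n_\theta$ is continuous in total variation. For each integer $K\ge3$, the sets
\begin{gather*}
\bigcup_{n\ge K}\{\theta:\|P^n_{\theta+\eps_n}-P^n_\theta\|_\TV<1/K\},\\
\bigcup_{n\ge K}\{\theta:\|P^n_{\theta+\eps_n'}-P^n_\theta\|_\TV>1-1/K\}
\end{gather*}
are therefore open. By Theorem \ref{main}(i), the first contains all points of type II and the second all points of type I. So both are dense. Intersect these sets over $K$, and remove the countably many points of types I and II.
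\end{proof}

\section{Asymptotic behavior of the estimator for almost every $\theta$}

In Sections 5 and 6, $\theta$ is generic. Put
\[
\tau_n=(n\log n)^{-1/2},\qquad r_n=\delta\tau_n,\qquad T=\log\log n,\qquad J=I(\theta)/h^2.
\]
For $m\ge1$, call the pair $(l,m)$ \emph{good} if $d_{l,m}\ge Tlr_nm$, and \emph{bad} otherwise. Let $I_n(l,m)=r_n^2\cI(l,m)$ for good pairs, and let $I_n(l,m)=0$ for bad pairs and for $m=0$. The next lemma is proved in Section 6.

\begin{lemma}\label{infolemma}
For $\nu'=\nu$ and for $\nu'=\nu-1$, we have $\sum_{r\le\nu'}I_n(L_r,|M_r|)\to J$ in probability.
\end{lemma}

It leads to local asymptotic normality.

\begin{proposition}\label{lan}
For either choice of $\nu'$ there are variables $S_n$ such that, under $Q_s$, $S_n\xrightarrow{d}\mathcal N(0,J)$ and
\begin{equation}\label{expansion}
\sum_{r\le\nu'}\log\frac{\Lambda_{W_r}(s+u_nr_n)}{\Lambda_{W_r}(s)}=uS_n-\frac{u^2}2J+o_\PP(1)
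\qquad\text{whenever }u_n\to u\in\RR.
\end{equation}
\end{proposition}

\begin{proof}
A bad run has $d_r+\tau_n\le TL_r(1+x_r)\tau_n$. By \eqref{onerun}, \eqref{typeIII} and \eqref{equi},
\begin{align*}
\EE\sum_{r\le n,\ r\text{ bad}}\|\pi_r^{s+u_nr_n}-\pi_r^s\|_1
&\le CnT^2\tau_n^3\,\cE[(\cdot+\tau_n)^{-2}]\\
&\le CT^2\big(n\tau_n^2+n\tau_n\omega(\delta)\big)\to0.
\end{align*}
So the joint likelihood ratio of the bad runs tends to one in probability.

For large $n$ we have $T>10|u_n|$. By Lemma \ref{one}, the likelihood ratio of a good run is then $1+u_ng_r$, where $g_r=r_ng(W_r)$. Given $\cD$, the $g_r$ are independent and centered, with variances $I_n(L_r,|M_r|)$, and $|g_r|\le3/(2T)$. Let $S_n$ be their sum over the good runs with $r\le\nu'$. Lemma \ref{infolemma} and Lindeberg's theorem, applied conditionally on $\cD$, give $S_n\xrightarrow{d}\mathcal N(0,J)$. The conditional variance of $\sum g_r^2$ is $O_\PP(T^{-2})$, so $\sum g_r^2\to J$ in probability. Expanding $\log(1+u_ng_r)$ to second order proves \eqref{expansion}.
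\end{proof}

\begin{theorem}\label{sharp}
Assume \eqref{fine}, and let $\theta$ be generic, as almost every $\theta$ is. Let $r_n=\delta_n/\sqrt{n\log n}$ and $G\sim\mathcal N(0,1/I(\theta))$, with $I(\theta)$ given by \eqref{info} and \eqref{second}.
\begin{itemize}
\item[(i)] If $\theta_n=\theta+O(r_n)$, then $(\hat\theta_n-\theta_n)/r_n\xrightarrow{d}G$ under $P^n_{\theta_n}$.
\item[(ii)] Let $\Psi\ge0$ be bounded, continuous, even, and nondecreasing on $[0,\infty)$. All estimators $T_n$ based on $R_1,\dots,R_n$ satisfy
\[
\lim_{K\to\infty}\liminf_{n\to\infty}\sup_{|\theta'-\theta|\le Kr_n}
\EE_{\theta'}\Psi\Big(\frac{T_n-\theta'}{r_n}\Big)\ge\EE\Psi(G).
\]
Equality holds for $T_n=\hat\theta_n$.
\end{itemize}
\end{theorem}

\begin{proof}
For (i) we use the classical concavity argument (see \cite{HP}), with $\nu'=\nu-1$. Passing to subsequences, assume that $h\theta_n=s+u_nr_n$ with $u_n\to u$. By contiguity and Le Cam's third lemma, the expansions \eqref{expansion} remain valid under $Q_{s+u_nr_n}$, and there $S_n\xrightarrow{d}S\sim\mathcal N(uJ,J)$.

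Put $u_n^*=(s_n^*-s)/r_n$, and fix $x\in\RR$ and $\kappa>0$. If $u_n^*\ge x$, log-concavity gives $\cL_n(s+xr_n)\ge\cL_n(s+(x-\kappa)r_n)$. Hence
\[
\limsup_nQ_{s+u_nr_n}(u_n^*\ge x)\le\PP(S/J\ge x-\kappa/2).
\]
Likewise $\limsup_nQ_{s+u_nr_n}(u_n^*\le x)\le\PP(S/J\le x+\kappa/2)$. Letting $\kappa\downarrow0$, we get $u_n^*-u_n\xrightarrow{d}\mathcal N(0,1/J)$. Division by $h$ gives (i).

For (ii), take $\nu'=\nu$. The left side of \eqref{expansion} is the log-likelihood ratio of $(\cD,W_1,\dots,W_\nu)$ under the laws $Q_{s'}$. These experiments are thus locally asymptotically normal for $\theta$, with rate $r_n$ and information $h^2J=I(\theta)$. Since $T_n$ is a function of $(\cD,W_1,\dots,W_\nu)$, the H\'ajek--Le Cam theorem \cite[Theorem 3.11.5]{VW} gives the stated inequality under the laws $Q_{s'}$. As $\Psi$ is bounded, Proposition \ref{reduce} transfers it to the true laws. Equality for $\hat\theta_n$ follows from (i).
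\end{proof}

\section{Appendix: The information $I(\theta)$}

We prove Lemma \ref{infolemma}. Put
\[
c_l=\sum_{0\le i<j<l}(j-i)^2a^{i+j}.
\]

\subsection*{Step 1: summing over cells}
Fix $l$ and $0<\alpha<\beta$. Let
\[
\Sigma_n=\sum\frac{(i^+-i^-)^2}{\text{length of the piece}},
\]
where the sum is over the pieces of all cells $m$ such that $\alpha<\delta m\le\beta$ and $(l,m)$ is good. Length here means ordinary length. We claim that
\begin{equation}\label{claim}
\delta\Sigma_n/\log n\to c_l(\beta-\alpha).
\end{equation}

Fix $i<j<l$. For a cut $\xi=a^{-j}y$ with $\alpha<\delta\xi\le\beta$, let $\gamma(\xi)=a^{-i}\Delta_{j-i}(y)$ be its distance to the nearest cut of order $i$. By \eqref{disc}, uniformly for $\rho\le\frac14$,
\begin{equation}\label{gaps}
\#\{\xi:\gamma(\xi)\le\rho\}=2a^{i+j}(\beta-\alpha)\rho/\delta+O(\delta^{-1/4}).
\end{equation}
This remains true if the ends of the range of $\xi$ are moved by $O(1)$. Since $\delta^{3/4}/\tau_n\to0$, partial summation gives, for $\tau_n\le\rho_1<\rho_2\le\frac14$,
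\begin{equation}\label{harmonic}
\delta\sum_{\rho_1<\gamma(\xi)\le\rho_2}\frac1{\gamma(\xi)}
=2a^{i+j}(\beta-\alpha)\log\frac{\rho_2}{\rho_1}+o(1).
\end{equation}

We start with the upper bound in \eqref{claim}. For large $n$, all pieces in $\Sigma_n$ are longer than $\tau_n$. Those longer than $\frac14$ contribute $O(1)$ to $\delta\Sigma_n$. Any other piece with ends of orders $i<j$ is determined by its end $\xi$ of order $j$, and its length is $\gamma(\xi)$. Apply \eqref{harmonic} with $\rho_1=\tau_n$ and $\rho_2=\frac14$, and note that $\log(1/\tau_n)\sim\frac12\log n$.

For the lower bound take $\rho_1=n^{-1/2}$ and $\rho_2=1/\log n$, so that again $\log(\rho_2/\rho_1)\sim\frac12\log n$. For each $\xi$ in \eqref{harmonic}, consider the segment from $\xi$ to the nearest cut of order $i$. It is a piece counted in $\Sigma_n$ unless it meets a bad cell or a cell outside the range, or contains a cut of a third order $i'<l$. Different triples $(i,j,\xi)$ give different pieces of good cells. So it suffices to show that the exceptions contribute $o(\log n)$ to \eqref{harmonic}.

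By \eqref{gaps}, the range contains $O(T\tau_n/\delta+\delta^{-1/4})$ bad cells. Each meets $O(1)$ segments, and only $O(1)$ segments meet cells outside the range. Together they contribute
\[
O\big((T\tau_n+\delta^{3/4})/\rho_1\big)=o(1).
\]

Now let $\rho\le\rho_2$. Suppose that two different cuts $a^{-j}y$ and $a^{-j}y'$ each have cuts of both orders $i$ and $i'$ within distance $\rho$. Then $v=|y-y'|$ satisfies
\[
\max\big(\|va^{i-j}\|,\|va^{i'-j}\|\big)\le2\rho .
\]
As $\rho_2\to0$, the irrationality of $a^{i-j}$ forces $v\to\infty$. Condition (G2) then forces $v\rho\to\infty$, uniformly in $\rho\le\rho_2$. The range therefore contains at most $1+o(\rho/\delta)$ such cuts. Those with $\rho/2<\gamma(\xi)\le\rho$ contribute at most $2\delta/\rho+o(1)$. Summing over the $O(\log n)$ dyadic values of $\rho$ between $\rho_1$ and $\rho_2$ gives $o(\log n)$. This proves \eqref{claim}.

Uniformly for $\alpha<\delta m\le\beta$, the product $\Lambda_\bfm(s)\ell_m$ equals $(1+o(1))m^{-2}$ times the length of the piece. Also $nr_n^2m^2=(\delta m)^2/\log n$. A single cell has $n\delta I_n(l,m)=O(\delta/\tau_n)=o(1)$. Applying \eqref{claim} on a fine partition of $(\alpha,\beta]$, we conclude that
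\begin{equation}\label{weak}
\int_\alpha^\beta nI_n(l,[x/\delta])\,dx\to c_l\int_\alpha^\beta x^2dx .
\end{equation}

\subsection*{Step 2: summing over runs}
The sum in Lemma \ref{infolemma} depends only on $\cD$, so we work in the model \eqref{model} with parameter $s$. Write $I_{n,r}=I_n(L_r,|M_r|)$. By \eqref{score}, \eqref{elem} and the definition of a good pair,
\begin{equation}\label{dom}
I_{n,r}\le C\tau_nL_r^2x_r,\qquad
I_{n,r}\le C\tau_n^2\,\frac{L_r^3x_r(1+x_r)}{d_r+\tau_n}\qquad(M_r\neq0).
\end{equation}
Fix $K\ge2$, and let $B_r=\{L_r\le K,\ 1/K\le|V_r|\le K\}$. For large $n$, outside $B_r$ we have $L_r^3x_r(1+x_r)\le CK^{-1}L_r^4(1+x_r)^4$. Hence \eqref{dom}, \eqref{typeIII} and \eqref{equi} give
\begin{equation}\label{trunc}
\sum_{r\le n}\EE I_{n,r}\le C,\qquad\sum_{r\le n}\EE[I_{n,r};B_r^c]\le C/K.
\end{equation}
Fix $0<\kappa\le1$. The variables $I_{n,r}1_{B_r}$ tend to zero uniformly by \eqref{dom}, and the sum of their means is bounded. Orthogonality of martingale differences therefore shows that
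\begin{equation}\label{mart}
\sum_{r\le\kappa n}\big(I_{n,r}1_{B_r}-\EE[I_{n,r}1_{B_r}\mid\cG_{r-1}]\big)\to0\quad\text{in }L^2.
\end{equation}

Given $\cG_{r-1}$, the variable $|V_r|$ is independent of $L_r$. It has a density whose supremum and total variation are bounded by a deterministic constant. By monotonicity, \eqref{weak} with $\alpha=1/K$ holds uniformly for $\beta\in[1/K,K]$. Integration by parts then gives, with a deterministic error uniform in $r$,
\[
n\,\EE[I_{n,r}1_{B_r}\mid\cG_{r-1}]
=\EE[c_{L_1};L_1\le K]\ \EE\big[V_r^2;\ 1/K\le|V_r|\le K\mid\cG_{r-1}\big]+o(1).
\]
The fourth moments of $V_r$ are bounded. Thus removing the truncations on the right causes an $L^1$ error that tends to zero as $K\to\infty$, uniformly in $r$. For the same reason, $n^{-1}\sum_{r\le\kappa n}(V_r^2-\EE[V_r^2\mid\cG_{r-1}])\to0$ in $L^2$. Combining these facts with \eqref{trunc}, \eqref{mart} and \eqref{erg}, we get
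\[
\sum_{r\le\kappa n}I_{n,r}\to\kappa\,\EE c_{L_1}\,\frac{1-a^2b}{1-b}\,\EE\XX_o^2
\quad\text{in probability}.
\]
The terms are nonnegative and $\nu'/n\to1-b$. Hence the sum over $r\le\nu'$ converges in probability to $(1-a^2b)\,\EE c_{L_1}\,\EE\XX_o^2$. Finally, $\PP(L_1>j)=b^j$ and $ab=z$, so
\[
\EE c_{L_1}=\sum_{i\ge0}\sum_{k\ge1}k^2a^{2i+k}b^{i+k}
=\frac1{1-a^2b}\cdot\frac{z(1+z)}{(1-z)^3}.
\]
The limit is therefore $J$, and Lemma \ref{infolemma} is proved.

\end{document}
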